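# Online Weights versus the Best Schedule in Multisplitting Methods for Symmetric Positive Definite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multisplitting method of Machida, Fukushima and Ibaraki for the symmetric linear complementarity problem (LCP) applies $K$ splittings to the current point and combines the results with weights that may change at every iteration. We ask how much a rule for choosing these weights must lose against the best schedule of nonnegative weights, chosen with full knowledge of the problem.

We study this question for positive definite matrices, regular splittings and scalar weights. The main results concern the linear iteration, which governs linear systems and the final phase of an LCP with a nondegenerate solution. If some schedule reduces the energy norm of the error by a factor $\rho$ in $m$ iterations, then the weights that minimize the objective reduce it by the factor $\cos^m((\arccos\rho)/m)$ or better. No rule that sees the splittings only through their results has a better guarantee, even with randomization. If from every point some schedule halves the error in $m$ iterations, the minimizing weights need $O(m^2)$ iterations and equal weights need $O(Km^2)$, while greedy and cyclic selection admit no bound. Under the same hypothesis, every deterministic black-box method needs $\Omega(m^2/(1+\log_K m)^2)$ rounds in the worst case, but $O(\sqrt K\,m)$ iterations suffice if the transposed splittings are available.

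**Keywords:** Linear complementarity problem, multisplitting, weight rule, multipreconditioning, lower bound.

## 1 Introduction

Let $M\in R^{n\times n}$ be symmetric positive definite and let $q\in R^n$. The problem LCP$(q,M)$ asks for a vector $z$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0. \tag{1.1}$$

Its unique solution $z^*$ minimizes $f(z)=\frac12z^TMz+q^Tz$ over $z\ge0$.

Machida, Fukushima and Ibaraki [11] carried the multisplitting method of O'Leary and White [14] over to (1.1), and allowed the weights to vary and to be negative. They listed several rules: take equal weights, select one splitting cyclically or at random, select the splitting with the smallest value of $f$, or minimize $f$ over the weights. They expected the last two rules to need fewer iterations than cyclic or random selection.

Once the weights may vary, there is a best *schedule* of weights, and it can be much faster than any one splitting. This suggests a question that seems not to have been considered. How close to the best schedule can a rule come, if it has to choose the weights as the iteration runs?

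Earlier results compare other things. The comparison theorems for multisplittings, such as those of Elsner [6] and Nabben [12], assume order relations between the splittings. Bounds based on the norms of the individual iteration matrices do not help, since these norms may be arbitrarily close to one when a short schedule is exact. Badea and Lyubich [1] show that several qualitative convergence properties pass to products and averages of contractions. The closest algorithms are the multipreconditioned methods of Bridson and Greif [2] and of Greif, Rees and Szyld [8]. The complete method of [8] searches a space containing the outcome of every schedule of length $m$, but its dimension grows like $K^m$, and the selective version is a heuristic.

We determine the optimal $m$-step guarantee for the linear iteration exactly, and show that the minimization rule of [11] attains it (Theorems 3.1 and 4.1). Table 1 summarizes the resulting iteration counts, together with our other bounds. None of them depends on $n$ or on the condition number of $M$.

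**Table 1:** Worst-case number of iterations to halve the error in the linear iteration, given that from every point some schedule does so in $m$ iterations ($K\ge2$, $m$ large)

| Method | Iterations |
|---|---|
| Greedy or cyclic selection | no bound |
| Uniform random selection | $\Omega(K^{m-1})$ |
| Equal weights | $\Theta(Km^2)$ |
| Minimization rule | $\Theta(m^2)$ |
| Any deterministic black-box method (rounds) | $\Omega(m^2/(1+\log_Km)^2)$ |
| Conjugate gradients with transposed splittings | $O(\sqrt K\,m)$ |

The upper bounds use the triangle inequality for angles, in a form that goes back to Krein [10]. Related quadratic laws are known for the numerical radius of one nilpotent contraction [9] and for lifted Markov chains [3]. Our black-box bound uses the adaptive rotation technique of Nemirovsky and Yudin [13]. Dereziński, Epperly and Meyer [5] have recently separated methods with and without transposes for a single general matrix, including randomized methods. The obstruction found here is different, since it disappears when $K=1$.

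Section 2 recalls the method and defines the schedules. Section 3 proves the upper bounds and applies them to the LCP. Section 4 proves the optimality of the minimization rule, and Section 5 treats methods with memory. Section 6 discusses SOR splittings, and Section 7 lists what remains open.

## 2 Multisplitting Method and Its Weight Rules

We write $\langle x,y\rangle=x^TMy$, and use $\|\cdot\|$ for the corresponding vector and operator norms. Euclidean norms are denoted by $|\cdot|$.

A splitting $M=B+C$ is *regular* if $B-C$ is positive definite, though not necessarily symmetric [4]. In that case $B$ is positive definite. Put $T=I-B^{-1}M$. With $d=B^{-1}Mx$ we have

$$\|x\|^2-\|Tx\|^2=d^T(B-C)d .$$

Hence $\|T\|<1$. Conversely, every $T$ with $\|T\|<1$ comes from the regular splitting with $B=M(I-T)^{-1}$.

Let $(B_k,C_k)$, $k=1,\ldots,K$, be regular splittings, with iteration matrices $T_k$.

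**Algorithm 2.1** [11] **(Multisplitting method with scalar weights)**

**Step 1.** Take $z(0)\ge0$ and put $t:=0$.

**Step 2.** For every $k$, compute the solution $y_k(t)$ of LCP$(C_kz(t)+q,B_k)$.

**Step 3.** Choose real weights $\alpha_k(t)$ with sum one and put $z(t+1)=\sum_k\alpha_k(t)y_k(t)$. Increase $t$ by one and go to Step 2.

We consider three kinds of rule for Step 3.

- **(R1) Minimization.** The point $z(t+1)$ minimizes $f$ over the nonnegative affine combinations of the $y_k(t)$, or over their convex combinations.
- **(R2) Equal weights.** All weights are $1/K$.
- **(R3) Selection.** One weight is $1$ and the others are $0$. The index is chosen cyclically, uniformly at random, or greedily so as to minimize $f(y_k(t))$.

All these rules give $z(t+1)\ge0$ and $f(z(t+1))\le\max_kf(y_k(t))$. By [11, Theorem 3.1], these two conditions imply $z(t)\to z^*$.

If the nonnegativity constraints are removed, the algorithm solves $Mz+q=0$. The error $x(t)$ then obeys the *linear iteration*

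$$x(t+1)=\sum_{k=1}^K\alpha_k(t)T_kx(t), \tag{2.1}$$

and minimizing $f$ amounts to minimizing the norm of the error. Every bounded run of (2.1) is also a run of Algorithm 2.1: take $q=-Mz^*$ with all components of $z^*$ large. The next lemma, a standard identification argument, goes in the other direction.

**Lemma 2.1** *Suppose that $z^*$ is nondegenerate, that is, $z^*+Mz^*+q>0$, and that its support $S$ is nonempty. Under (R1) or (R2), for all large $t$, the vectors $z(t)$ and $y_k(t)$ vanish outside $S$, and*

$$(y_k(t)-z^*)_S=T_k^S(z(t)-z^*)_S,\qquad T_k^S=I-((B_k)_{SS})^{-1}M_{SS}.$$

*The matrices $T_k^S$ come from regular splittings of $M_{SS}$.*

**Proof.** Since $B_k$ is positive definite, $y_k(t)$ depends continuously on $z(t)$. Therefore $y_k(t)\to z^*$ and $B_ky_k(t)+C_kz(t)+q\to Mz^*+q$. For large $t$ the first vector is positive on $S$ and the second is positive outside $S$. By complementarity, the first vanishes outside $S$ and the second vanishes on $S$. Then $z(t+1)$ also vanishes outside $S$, and the formula follows. Positive definiteness of $B_k-C_k$ passes to principal submatrices. □

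**Definition 2.1** *A* schedule *of length $m$ is a sequence $A_0,\ldots,A_{m-1}$ of convex combinations of $T_1,\ldots,T_K$. For $x\ne0$, put*

$$\rho_m(x)=\min\frac{\|A_{m-1}\cdots A_0x\|}{\|x\|},\qquad \rho_m=\sup_{x\neq0}\rho_m(x),$$

*where the minimum is taken over all schedules of length $m$.*

The best schedule may depend on $x$. Every single splitting, every product of splittings and every sequence of nonnegative weights is among the competitors. Thus $\rho_m\le\frac12$ is the hypothesis of Table 1.

## 3 Comparison with the Best Schedule

We begin with the angle inequality.

**Lemma 3.1** *Let $u_0,\ldots,u_m$ be unit vectors, and define $\theta_t\in[0,\pi]$ by $\cos\theta_t=\min_k\langle T_ku_t,u_{t+1}\rangle$. Then*

$$\theta_0+\cdots+\theta_{m-1}\ge\arccos\rho_m(u_0).$$

**Proof.** Suppose not. Then all the partial sums $\varphi_t=\sum_{j<t}\theta_j$ are less than $\pi/2$. Take a best schedule for $u_0$, and put $v_0=u_0$ and $v_{t+1}=A_tv_t$. We show by induction that $\langle v_t,u_t\rangle\ge\cos\varphi_t$.

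Let $w=A_t^*u_{t+1}$, where $A_t^*$ is the adjoint for $\langle\cdot,\cdot\rangle$. Both $v_t$ and $w$ lie in the unit ball. Their components along $u_t$ are at least $\cos\varphi_t$ and $\cos\theta_t$. So their components orthogonal to $u_t$ have norms at most $\sin\varphi_t$ and $\sin\theta_t$. Hence

$$\langle v_{t+1},u_{t+1}\rangle=\langle v_t,w\rangle\ge\cos\varphi_t\cos\theta_t-\sin\varphi_t\sin\theta_t=\cos\varphi_{t+1}.$$

It follows that $\rho_m(u_0)=\|v_m\|\ge\cos\varphi_m>\rho_m(u_0)$, a contradiction. □

In the rest of this section, $a=1$ for (R1) and $a=1/K$ for (R2).

**Theorem 3.1** *Consider the linear iteration under (R1) or (R2). Let $x(0)\neq0$ and $\theta=(\arccos\rho_m(x(0)))/m$. Then*

$$\|x(m)\|\le\bigl(1-a(1-\cos\theta)\bigr)^m\|x(0)\|. \tag{3.1}$$

*In particular, if $\rho_m\le\frac12$, then any $2m^2/a$ consecutive iterations more than halve the error.*

**Proof.** We may assume that $x(0),\ldots,x(m)$ are nonzero. Put $u_t=x(t)/\|x(t)\|$ and $r_t=\|x(t+1)\|/\|x(t)\|$, and define $\theta_t$ as in Lemma 3.1. We claim that

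$$r_t\le1-a(1-\cos\theta_t). \tag{3.2}$$

Under (R1), $x(t+1)$ is the point of least norm in a convex set containing every $T_kx(t)$. Therefore $\langle T_kx(t),x(t+1)\rangle\ge\|x(t+1)\|^2$ for all $k$. This says that $\cos\theta_t\ge r_t$.

Under (R2), $1-r_t$ is the mean of the $K$ nonnegative numbers $1-\langle T_ku_t,u_{t+1}\rangle$, and one of them is $1-\cos\theta_t$. This proves (3.2) in both cases.

Lemma 3.1 gives $\sum_t\theta_t\ge m\theta$. Since $m\theta\le\pi/2$, this inequality and (3.2) remain true when $\theta_t$ is replaced by $\min\{\theta_t,\pi/2\}$. The function $1-a(1-\cos\varphi)$ is nonnegative, decreasing and concave on $[0,\pi/2]$. The arithmetic-geometric mean inequality and Jensen's inequality now give (3.1).

If $\rho_m\le\frac12$, then $\theta\ge\pi/(3m)$, and

$$1-\cos\frac{\pi}{3m}=2\sin^2\frac{\pi}{6m}\ge\frac1{2m^2}. \tag{3.3}$$

Applying (3.1) to $2m/a$ successive blocks of $m$ iterations gives a factor of at most $\exp(-1)$. □

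The proof for (R1) only uses minimization over a convex set containing the $K$ results. It therefore also covers the method that minimizes over the span of all corrections computed so far, as in the untruncated algorithm of [2].

The factor $K$ for equal weights cannot be removed. Take $M=I$, let $J$ be the nilpotent shift of order $m$, and let $0<\gamma<1$. Put $T_1=\gamma J$, $T_2=\gamma J^T$ and $T_k=\gamma I$ for $k>2$. Then $T_1^m=0$, while the average has the eigenvalue $\gamma\bigl(1-\frac2K(1-\cos\frac\pi{m+1})\bigr)$.

We now return to the LCP.

**Corollary 3.1** *Under the hypotheses of Lemma 2.1, let $\rho_m^S$ be defined from $M_{SS}$ and the matrices $T_k^S$. For every $z(0)\ge0$ and every $m$, Algorithm 2.1 with (R1) or (R2) satisfies*

$$\limsup_{t\to\infty}\|z(t)-z^*\|^{1/t}\le1-a\Bigl(1-\cos\frac{\arccos\rho^S_m}{m}\Bigr).$$

**Proof.** For vectors supported in $S$ we have $f(z)-f(z^*)=\frac12\|z-z^*\|^2$. By Lemma 2.1, the proof of Theorem 3.1 applies to every block of $m$ iterations that starts late enough. □

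If the competitor is a single splitting, there is also a global bound that needs no nondegeneracy. For this we let the current point take part in the minimization. For the block Gauss-Seidel method, Park [15] shows that the one-step contraction factor of the linear method carries over to separable constraints. The next result applies to any regular splitting and only requires contraction over $m$ steps.

**Theorem 3.2** *Suppose that $\|T_k^m\|\le\frac12$ for at least one index $k$, which need not be known. Let $z(t+1)$ minimize $f$ over the convex hull of $z(t),y_1(t),\ldots,y_K(t)$. Then, for all $q$, all $z(0)\ge0$ and all $t$,*

$$f(z(t+1))-f(z^*)\le\Bigl(1-\frac1{16m^2}\Bigr)\bigl(f(z(t))-f(z^*)\bigr).$$

**Proof.** Write $z=z(t)$, $B=B_k$, $d=y_k(t)-z$, $g=Mz+q$ and $\nu=Bd+g$. Then $\nu\ge0$ and $\nu^Td=-\nu^Tz$. Moreover,

$$\|M^{-1}B\|=\|(I-T_k)^{-1}\|\le\sum_{j\ge0}\|T_k^j\|\le2m.$$

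Using $\nu^Tz^*\ge0$, we get

$$f(z)-f(z^*)=(\nu-Bd)^T(z-z^*)-\tfrac12\|z-z^*\|^2\le\nu^Tz+\tfrac12\|M^{-1}Bd\|^2\le\nu^Tz+2m^2\|d\|^2 .$$

Regularity gives $d^TBd\ge\frac12\|d\|^2$, so

$$f(z)-f(z+\tfrac12d)=\tfrac12\nu^Tz+\tfrac12d^TBd-\tfrac18\|d\|^2\ge\tfrac12\nu^Tz+\tfrac18\|d\|^2 .$$

Since $f(z(t+1))\le f(z+\frac12d)$, the two estimates prove the theorem. □

## 4 Optimality of the Minimization Rule

Call a rule *online* if its weights at iteration $t$ are measurable functions of $M$, $q$, the vectors $z(s)$ and $y_k(s)$ for $s\le t$, and a random seed. The weights may have either sign, and no descent condition is imposed. All the rules of Section 2 are online.

**Theorem 4.1** *Let $K\ge2$, $m\ge1$, $0\le\rho<1$ and $0<\gamma<1$. For every online rule there are $K$ regular splittings of the identity matrix of order $2m+1$, and a unit vector $x(0)$, such that $\rho_m(x(0))\le\rho$ and the linear iteration satisfies*

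$$\mathbb E\,\|x(m)\|\ge\gamma^m\cos^m\frac{\arccos\rho}{m}.$$

Letting $\gamma\to1$ and using Theorem 3.1, we find that the minimax value over all online rules is exactly $\cos^m((\arccos\rho)/m)$, and that (R1) attains it.

**Proof.** We choose the splittings at random. Put $\theta=(\arccos\rho)/m$. Write $R^{2m+1}$ as an orthogonal sum of blocks $0,\ldots,m$. The first $m$ blocks are copies of the complex plane and the last is a real line.

Let $O_0=I$, let $O_1,\ldots,O_{m-1}$ be uniformly distributed in the orthogonal group $O(2)$, and let $\epsilon_0,\ldots,\epsilon_{m-2}$ be uniform signs, all independent. Put $\ell(\zeta)=\operatorname{Re}(e^{i\theta}\zeta)$. Define $T_k$ as follows.

- For $t\le m-2$, it maps $O_t\zeta$ in block $t$ to $\gamma O_{t+1}(e^{i(-1)^k\epsilon_t\theta}\zeta)$ in block $t+1$.
- It maps $O_{m-1}\zeta$ in block $m-1$ to $\gamma\ell(\zeta)$ in block $m$.
- It annihilates block $m$.

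Then $\|T_k\|=\gamma$, so the splittings are regular. Let $x(0)$ be the number $1$ in block $0$. A schedule that selects $k$ with $(-1)^k=\epsilon_t$ at each step $t\le m-2$ ends with the error $\gamma^m\cos m\theta\le\rho$.

For the online rule, write $x(t)=O_t\zeta_t$ in block $t$, and put $\beta_t=\sum_k(-1)^k\alpha_k(t)$. Then

$$\zeta_{t+1}=\gamma(\cos\theta+i\beta_t\epsilon_t\sin\theta)\zeta_t\qquad(t\le m-2).$$

Condition on the seed, on $O_0,\ldots,O_t$ and on $\epsilon_0,\ldots,\epsilon_{t-1}$. This fixes $\zeta_t$ and all earlier observations. The new observation is the ordered pair of vectors $O_{t+1}(e^{\pm i\epsilon_t\theta}\zeta_t)$.

A reflection fixing $\zeta_t$ interchanges $e^{i\theta}\zeta_t$ and $e^{-i\theta}\zeta_t$, and composing $O_{t+1}$ with this reflection does not change its distribution. So the new observation has the same distribution for both values of $\epsilon_t$. Hence $\epsilon_t$ is conditionally independent of $\beta_t$. Averaging over $\epsilon_t$ and using the convexity of $|\ell|$, we obtain

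$$\mathbb E|\ell(\zeta_{t+1})|\ge\gamma\cos\theta\;\mathbb E|\ell(\zeta_t)|.$$

Since $\ell(\zeta_0)=\cos\theta$ and $\|x(m)\|=\gamma|\ell(\zeta_{m-1})|$, the bound holds on average over the splittings. It therefore holds for some choice of them. □

The selection rules do much worse, even when every splitting is fast by itself.

**Proposition 4.1** *Consider the linear iteration with $M=I$ and any $\gamma\in(0,1)$.*

(a) *There are two regular splittings of order $3$ with $T_1^3=T_2^3=0$, and an initial vector from which greedy and cyclic selection both give $\|x(t)\|=\gamma^t$ for all $t$.*

(b) *For $K,m\ge2$ and $t_0=\lfloor K^{m-1}/2\rfloor$, there are $K$ regular splittings with $T_k^m=0$ for all $k$, and a unit initial vector from which random selection gives $\|x(t_0)\|=\gamma^{t_0}$ with probability at least $\frac12$.*

**Proof.** (a) Choose $\delta\in(\gamma,1)$ and put

$$T_1=\begin{bmatrix}0&0&0\\ \gamma&0&0\\0&\delta&0\end{bmatrix},\qquad T_2=\begin{bmatrix}0&\gamma&0\\0&0&0\\ \delta&0&0\end{bmatrix}.$$

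Both have norm $\delta$. From $(1,0,0)^T$, the greedy rule selects $1,2,1,2,\ldots$, which is also the cyclic order. Each step multiplies the norm by $\gamma$.

(b) Take an orthonormal basis $e_w$ indexed by the words over $\{1,\ldots,K\}$ that have length at most $t_0$ and do not contain $m$ equal consecutive letters. Put $T_ke_w=\gamma e_{wk}$ if $wk$ is such a word, and $T_ke_w=0$ otherwise. Then $\|T_k\|\le\gamma$ and $T_k^m=0$. Start from the empty word. A random word of length $t_0$ contains $m$ equal consecutive letters with probability at most $t_0K^{1-m}\le\frac12$. □

In example (a), random selection reaches the solution in three iterations on average. So the expectation expressed in [11] can fail for the greedy rule by an arbitrarily large factor.

## 5 Methods with Memory

Algorithm 2.1 keeps a single iterate. One might hope to remove the square by storing more vectors and applying Krylov acceleration. This section shows that deterministic methods can gain at most a squared logarithmic factor in this way, unless the transposed splittings are used.

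A *black-box method* for $Mz=b$ is given $b$, $K$ and $m$. In each round it chooses up to $K$ vectors $p$, and for each it receives

$$Mp,\quad B_1^{-1}p,\quad\ldots,\quad B_K^{-1}p.$$

Memory and other computation are unrestricted. After $N$ rounds it returns a vector $\tilde z$. The rule (R1) takes two rounds per iteration, so it halves the error of the initial guess $0$ in $4m^2$ rounds when $\rho_m\le\frac12$.

**Theorem 5.1** *There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $K\ge2$ and $m\ge m_0$, and consider a deterministic black-box method that uses*

$$N\le\frac{c_0m^2}{(1+\log_Km)^2}$$

*rounds. Then there are a symmetric positive definite $M$, a vector $b$ and $K$ regular splittings such that*

(a) *some product of at most $m$ of the matrices $T_k$ has norm at most $\frac12$;*

(b) *$\|\tilde z-M^{-1}b\|>\frac12\|M^{-1}b\|$.*

The construction lets a small part of the error leak into a tree at each iteration. One hidden path through the tree returns it, and repeating that path turns the small leaks into a quarter rotation. A method that misses the path sees only a slow decay.

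We first fix the parameters. Let $r$ be the least integer with $K^{r-1}\ge16m^8$, and put

$$L=2r+3,\quad P=\lfloor m/L\rfloor-4,\quad \theta=\frac\pi{2P},\quad c=\cos\theta,\quad s=\sin\theta,\quad d=\lfloor P^2/16\rfloor .$$

Then $L\le16(1+\log_Km)$. For suitable $m_0$ and $c_0$ we therefore have

$$P\ge32L,\qquad N+1\le d/4. \tag{5.1}$$

Let $G$ be the Euclidean space with an orthonormal basis $e_w$ indexed by the words of length at most $L$ over $\{1,\ldots,K\}$. Write $e$ for the vector of the empty word, and $F$ for the span of the words of length $L$. For $v\in F$ with $|v|\le1$, define $R_k^v$ on $G$ by

$$\begin{aligned}
R_k^ve&=ce+se_k,\\
R_k^ve_w&=e_{wk}&&\text{if $w$ has length }1,\ldots,L-1,\\
R_k^vx&=(v^Tx)(-se+ce_k)&&\text{if }x\in F.
\end{aligned}$$

The three parts have orthogonal ranges, so $|R_k^v|\le1$. Also $|R_k^v-R_k^{v'}|\le|v-v'|$.

A *key* is a word of the form

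$$1\,1\,2\,a_1\,2\,a_2\cdots2\,a_r\,2$$

with arbitrary letters $a_i$. There are $K^r$ keys, each of length $L$. In a string of copies of a key, the pair $11$ occurs only at the start of a copy. Hence a key differs from all its nontrivial cyclic shifts.

**Lemma 5.1** *If $|v-e_w|\le1/(4m)$ for some key $w$, then a product of at most $m$ of the matrices $R_k^v$ has norm at most $\frac12$.*

**Proof.** Apply the letter $2$ a total of $2L$ times, then the word $w$ a total of $P$ times, and then the letter $2$ another $2L$ times. This takes $(P+4)L\le m$ steps. Replacing $v$ by $e_w$ changes the product by at most $\frac14$. So it suffices to bound its norm by $\frac14$ when $v=e_w$.

If $\theta$ were $0$, the matrix $(R_2^v)^{2L}$ would equal $ee^T$. Indeed, a basis vector other than $e$ leaves $F$ within $L$ steps, and is then either annihilated or sent to $e_2$. In the latter case it travels to the word $22\cdots2\ne w$ and is annihilated within $L$ further steps.

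Restoring $\theta$ changes each factor by at most $\theta$. Thus the first and last parts of the product are each within $2L\theta$ of $ee^T$.

Now apply the middle part to $e$. Whatever reaches a word of length one at step $t$ arrives in $F$ at the word formed by letters $t,\ldots,t+L-1$ of the string. This word is $w$ exactly when step $t$ begins a copy of $w$. All other arrivals are annihilated. Hence the coefficients $\xi_j$ of $e$ and $\eta_j$ of $e_w$ after $j$ copies satisfy

$$\begin{bmatrix}\xi_{j+1}\\ \eta_{j+1}\end{bmatrix}=\begin{bmatrix}c^{L-1}&0\\0&1\end{bmatrix}\begin{bmatrix}c&-s\\ s&c\end{bmatrix}\begin{bmatrix}\xi_j\\ \eta_j\end{bmatrix},\qquad(\xi_0,\eta_0)=(1,0).$$

Without the diagonal factor, $\xi_P$ would be $\cos P\theta=0$. Therefore

$$|\xi_P|\le P(1-c^{L-1})\le PL\theta^2/2\le L\theta.$$

The whole product has norm at most $4L\theta+|\xi_P|\le5L\theta$. By (5.1), this is at most $5\pi/64<\frac14$. □

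Next we build a linear system around these matrices. Let $h_1,\ldots,h_d$ be the standard basis of $R^d$, and let $H_j$ be the span of its first $j$ vectors. Define a symmetric tridiagonal matrix $D$, a matrix $Z$ and a vector $\phi$ by

$$\xi^TD\xi=\sum_{i=1}^d(\xi_i-\xi_{i+1})^2,\qquad Zh_i=ch_{i+1},\qquad\phi=\sum_{i=1}^dc^{2(i-1)}h_i,$$

where $\xi_{d+1}=0$ and $h_{d+1}=0$. Then $(I-cZ)\phi=h_1$ and $D^{-1}h_1=(d,d-1,\ldots,1)^T$.

On $\mathcal H=R^d\otimes R^d\otimes G$, put

$$\hat M=D\otimes I\otimes I,\qquad \hat T_k^v=I\otimes Z\otimes R_k^v,\qquad \hat W_k^v=(I-\hat T_k^v)\hat M^{-1},\qquad \hat b=h_1\otimes\phi\otimes e .$$

In the norm induced by $\hat M$, each $\hat T_k^v$ has norm at most $c<1$. A product of these matrices has norm at most that of the corresponding product of the $R_k^v$.

Finally, define the increasing subspaces

$$X_j=H_j\otimes e+R^d\otimes e^\perp,\qquad V_j=H_{j+1}\otimes\phi\otimes e+R^d\otimes X_j .$$

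**Lemma 5.2** *We have $\hat b\in V_0$. For $j<N$, both $\hat M$ and $\hat W_k^0$ map $V_j$ into $V_{j+1}$. Every $y\in V_N$ satisfies $\|y-\hat M^{-1}\hat b\|>\frac12\|\hat M^{-1}\hat b\|$ in the norm induced by $\hat M$.*

**Proof.** The first statement is clear, and $\hat MV_j\subset V_{j+1}$ because $D$ is tridiagonal. For $v=0$ we have $R_k^0e^\perp\subset e^\perp$ and $R_k^0e\in ce+e^\perp$. So $I-Z\otimes R_k^0$ maps $X_j$ into $X_{j+1}$, and maps $\phi\otimes e$ into $X_1$. This gives $\hat W_k^0V_j\subset R^d\otimes X_{j+1}$.

The solution is $D^{-1}h_1\otimes\phi\otimes e$, and its squared norm is $d|\phi|^2\le d^2$. If $y\in V_N$, its coefficient of $h_i\otimes h_j\otimes e$ vanishes whenever $i>N+1$ and $j>N$. Keeping only these terms in the definition of $D$, we get

$$\|y-\hat M^{-1}\hat b\|^2\ge(d-N-1)\sum_{j>N}\phi_j^2\ge(d-N-1)^2c^{4d}.$$

Here $c^{4d}\ge1-2d\theta^2\ge1-\pi^2/32>\frac23$. By (5.1), the right-hand side exceeds $\frac38d^2$. □

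**Proof of Theorem 5.1.** Let $n=\dim\mathcal H+KN+1$. We answer the method as if $v$ were $0$, while constructing a Euclidean isometry $U:\mathcal H\to R^n$ in stages.

Define $U$ on $V_0$ arbitrarily, and give the method $b=U\hat b$. Suppose that $U$ is defined on $V_j$ and that the method has chosen the vectors of round $j+1$. Extend $U$ to $V_{j+1}$ so that the image of $V_{j+1}\cap V_j^\perp$ is orthogonal to all vectors chosen so far.

For each vector $p$ of this round, let $U\hat p$ be its projection onto $UV_j$, with $\hat p\in V_j$. Return

$$U\hat M\hat p+(p-U\hat p)\qquad\text{and}\qquad U\hat W_k^0\hat p+(p-U\hat p),\quad k=1,\ldots,K. \tag{5.2}$$

These vectors are defined, by Lemma 5.2. After the method returns $\tilde z$, extend $U$ to $\mathcal H$ so that $UV_N^\perp$ is orthogonal to $\tilde z$ and to all chosen vectors. The value of $n$ leaves room for all these extensions. In the end $U^Tp=\hat p$ for every chosen $p$, and $U^T\tilde z\in V_N$.

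We now choose $v$. Expand each $\hat p$ as $\sum_{i,j}h_i\otimes h_j\otimes g_{ij}$. Let $Q\subset F$ be spanned by the projections onto $F$ of all the vectors $g_{ij}$ that occur, and let $\Pi$ be the orthogonal projection onto $Q$. Then

$$\sum_{w\text{ a key}}|\Pi e_w|^2\le\dim Q\le KNd^2\le Km^6 .$$

There are $K^r\ge16Km^8$ keys, so some key $w$ has $|\Pi e_w|\le1/(4m)$. Put $v=e_w-\Pi e_w$. Since $v$ is orthogonal to $Q$, we have $\hat W_k^v\hat p=\hat W_k^0\hat p$ for every chosen $p$. Define

$$M=U\hat MU^T+I-UU^T,\qquad B_k^{-1}=U\hat W_k^vU^T+I-UU^T .$$

The answers (5.2) are the true values of $Mp$ and $B_k^{-1}p$. As the method is deterministic, it returns $\tilde z$ on this problem.

The iteration matrices are $T_k=U\hat T_k^vU^T$. Hence the splittings are regular, and Lemma 5.1 gives (a). Since $M^{-1}b=U\hat M^{-1}\hat b$ and $U^T\tilde z\in V_N$, Lemma 5.2 gives (b). □

For fixed $\varepsilon>0$ and $K\ge m^\varepsilon$, the theorem shows that (R1) is optimal up to a constant factor among all deterministic black-box methods. The situation changes when $B_k^{-T}$ can also be applied.

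**Theorem 5.2** *Suppose that $\rho_m\le\frac12$, and put $W=\frac1{2K}\sum_k(B_k^{-1}+B_k^{-T})$. Then $W$ is symmetric positive definite, and $t$ steps of the conjugate gradient method for $Mz=b$ with preconditioner $W$ reduce the error by a factor of at most $2\exp(-t/(\sqrt K\,m))$.*

**Proof.** For $\|x\|=1$ we have

$$\langle WMx,x\rangle=\frac1K\sum_k\bigl(1-\langle T_kx,x\rangle\bigr),$$

and each term of the sum lies in $[0,2]$. Lemma 3.1 with $u_0=\cdots=u_m=x$ gives $\min_k\langle T_kx,x\rangle\le\cos(\pi/(3m))$. By (3.3), the eigenvalues of $WM$ lie in $[1/(2Km^2),2]$. The standard bound $2\exp(-2t/\sqrt\kappa)$ for conjugate gradients [7], with $\kappa=4Km^2$, completes the proof. □

## 6 An Application

The application in [11] uses SOR sweeps in different orderings. With a single block and $0<\omega_k<2$, these splittings are regular, so the upper bounds above apply. The quadratic loss of (R1) and (R2) already occurs for two such sweeps in two variables. Let

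$$M=\begin{bmatrix}1&-\mu\\-\mu&1\end{bmatrix},\qquad \tfrac34<\mu<1,$$

and use the two orderings with Young's parameter $\omega=2/(1+\sqrt{1-\mu^2})$.

Each $T_k$ has the double eigenvalue $\lambda=\omega-1$ [16], and $1-\lambda\ge\sqrt{1-\mu}$. In a suitable basis that is orthonormal for $\langle\cdot,\cdot\rangle$, the matrix $T_k$ is triangular. Its off-diagonal entry is at most $1-\lambda^2$ in absolute value, because $\|T_k\|<1$. Hence

$$\|T_k^m\|\le\lambda^m+m\lambda^{m-1}(1-\lambda^2).$$

So either ordering alone halves the error in $m=O((1-\mu)^{-1/2})$ iterations.

Now start from $x(0)=(1,1)^T$. The two sweeps are mirror images of each other, so (R1) chooses equal weights. A direct computation gives

$$x(t+1)=\Bigl(1-(1-\mu)\bigl(\omega+\tfrac12\mu\omega^2\bigr)\Bigr)x(t).$$

The factor is at least $1-4(1-\mu)$. Both rules therefore need a number of iterations of order $(1-\mu)^{-1}$. A mild case of an average being slower than both its members appears in [11, Table 1, Problem 1], with 122 iterations against 88 and 103.

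For SOR, the transposed splitting is the sweep in the reverse order. Theorem 5.2 thus has a concrete meaning for linear systems. If the given sweeps and their reversals are averaged and used to precondition conjugate gradients, the iteration count is within a factor $O(\sqrt K)$ of the halving time of the best schedule.

## 7 Conclusion

For positive definite matrices and regular splittings, we have found the exact $m$-step price of choosing scalar weights online in the linear iteration. The minimization rule of [11] pays this price and no more. In terms of halving times the loss is quadratic, and equal weights lose a further factor $K$. Memory gives deterministic black-box methods little advantage, whereas transposed splittings remove the square.

Three questions remain open. We have not proved Theorem 5.1 for randomized black-box methods. We do not know whether its logarithmic factor can be removed for fixed $K$. For the LCP, our comparison with arbitrary schedules is asymptotic and assumes nondegeneracy, and the global bound of Theorem 3.2 compares only with single splittings.
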